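# Optimal Evaluation Complexity of Derivative-Free Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many values of $f$ are needed to find an $\epsilon$-stationary point of $\max_{u\in\mathcal U}f(\cdot,u)$, where $f$ is smooth in $x\in\mathbb R^n$ and Lipschitz in $u\in\mathcal U\subset\mathbb R^m$. No convexity or concavity is assumed. We give a deterministic method whose accumulation points are Clarke stationary and which, under global Lipschitz bounds, uses $O(\epsilon^{-(m+1)}+n\epsilon^{-(2m+1)/(m+1)})$ evaluations. When $m=1$, the first term carries a polylogarithmic factor. For every $m$, this order is optimal among deterministic methods once $n\gtrsim\epsilon^{-1}\log(1/\epsilon)$. In that range, the first term is necessary even for randomized methods with gradients.

**Keywords** Robust Optimization · Derivative-Free Optimization · Evaluation Complexity · Cutting Planes

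**Mathematics Subject Classification** 90C56 · 90C47 · 90C34 · 90C60

## 1 Introduction

Our subject is the minimax problem

$$\min_{x\in\mathbb R^n}\max_{u\in\mathcal U}f(x,u),\tag{1}$$

in which the compact set $\mathcal U\subset\mathbb R^m$ is known and $f$ is accessible only through its values. We write $\Psi_\Omega(x)\triangleq\max_{u\in\Omega}f(x,u)$ and $\Psi\triangleq\Psi_{\mathcal U}$. One *evaluation* is the computation of one number $f(x,u)$.

Menickelly and Wild [11, Theorem 3] establish Clarke stationarity of the accumulation points of a derivative-free outer approximation method for (1). Their analysis uses Polak's optimality measure $\Theta$ [16] and gives no bound on the number of evaluations. Recent complexity bounds for semi-infinite problems [10] use gradients and concavity in $u$.

For finite $\mathcal U$, derivative-free methods reach a gradient tolerance $\delta$ after $O(n^2\delta^{-2})$ [6] or $O(n\delta^{-2})$ [5] evaluations of *all* components. The goal $|\Theta|\le\epsilon$ corresponds to $\delta\asymp\sqrt\epsilon$ and calls for a net of $\mathcal U$ with mesh of order $\epsilon$. Linearizing every component on such a net at every iteration therefore costs order $n\epsilon^{-(m+1)}$ evaluations. We know of no better bound for (1) in this generality.

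We give a different algorithm that keeps the conclusion of [11, Theorem 3] and costs order

$$\epsilon^{-(m+1)}+n\,\epsilon^{-(2m+1)/(m+1)}\tag{2}$$

evaluations, with a factor $\log^3(1/\epsilon)$ on the first term if $m=1$. The exponent that accompanies $n$ stays below two for every $m$. For $m\ge2$, the saving is a factor of order $\min\{n,\epsilon^{-m^2/(m+1)}\}$. We also prove that both terms of (2) are necessary.

Section 2 gives the assumptions and the optimality measure. Section 3 develops a Gaussian version of the center-of-gravity method [8, 12], which limits the number of gradients to be approximated. Section 4 combines it with a hierarchy of nets, which limits the cost of searching $\mathcal U$. The main theorem is proved in Section 5 and the lower bounds in Section 6. Section 7 records the limitations of the results.

## 2 Optimality Measure and Assumptions

Norms are Euclidean, and $\mathcal B(x,r)$ is a closed ball. We call $f$ *$(L,M)$-regular* on $X\subseteq\mathbb R^n$ if, for all $x,x'\in X$ and $u,u'\in\mathcal U$,

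$$\|\nabla_xf(x,u)-\nabla_xf(x',u)\|\le L\|x-x'\|,\qquad |f(x,u)-f(x,u')|\le M\|u-u'\|.$$

**Assumption 1** *The set $\mathcal U$ is nonempty, compact, and contained in a ball of radius $D>0$. Each $f(\cdot,u)$ is differentiable. On each ball of $\mathbb R^n$, $f$ is $(L,M)$-regular for some $L,M>0$.*

This follows from the regularity assumed in [11], with Lipschitz constants uniform in $u$ as in Lemma 6 there. To count evaluations we use global constants.

**Assumption 2** *Assumption 1 holds, $f$ is $(L,M)$-regular on $\mathbb R^n$, and the starting point satisfies $\Psi(x^0)-\inf\Psi\le\Delta$.*

No bound on $\|\nabla_xf\|$ is imposed. Some continuity of $\nabla_xf$ in $u$ comes from a standard interpolation argument.

**Lemma 1** *Let $d=\|u-u'\|>0$. If $f$ is $(L,M)$-regular on $\mathcal B(x,\sqrt{Md/L})$, then $\|\nabla_xf(x,u)-\nabla_xf(x,u')\|\le2\sqrt{LMd}$.*

*Proof* Let $\phi=f(\cdot,u)-f(\cdot,u')$ and $t=\sqrt{Md/L}$. For every unit vector $e$,

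$$2Md\ge\phi(x+te)-\phi(x-te)\ge2t\langle\nabla\phi(x),e\rangle-2Lt^2.$$

Hence $\|\nabla\phi(x)\|\le Md/t+Lt$. ∎

In particular, $f$ and $\nabla_xf$ are continuous on $\mathbb R^n\times\mathcal U$ under Assumption 1. Define

$$\Theta^L(x)\triangleq\min_{h}\max_{u\in\mathcal U}\Big\{f(x,u)+\langle\nabla_xf(x,u),h\rangle+\frac L2\|h\|^2\Big\}-\Psi(x).$$

The measure used in [11] is $\Theta=\Theta^1$. For $L=1$, the following facts are in [16] and [11, Propositions 1–4]. Rescaling $x$ gives the general case.

**Proposition 1** *If $f$ and $\nabla_xf$ are continuous and $\mathcal U$ is compact, then $\Theta^L$ is continuous and nonpositive, and $\Theta^L(x)=0$ exactly when $0\in\partial\Psi(x)$. Moreover,*

$$|\Theta^L(x)|=\min\Big\{\xi_0+\frac{\|\xi\|^2}{2L}:(\xi_0,\xi)\in\mathbf{co}\{(\Psi(x)-f(x,u),\nabla_xf(x,u)):u\in\mathcal U\}\Big\}.\tag{3}$$

Formula (3) gives $|\Theta^L|\le|\Theta^1|\le L|\Theta^L|$ for $L\ge1$. It also permits a change of units. For $\tau>0$, put

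$$\tilde f(x,u)\triangleq\tau^{-1}f\big(\sqrt{\tau/L}\,x,\ (\tau/M)u\big),\qquad u\in(M/\tau)\,\mathcal U.\tag{4}$$

This turns $(L,M)$-regularity into $(1,1)$-regularity. The measure $\Theta^1$ of $\tilde f$ at $x$ equals $\tau^{-1}\Theta^L(\sqrt{\tau/L}\,x)$.

## 3 Outer Approximation by Gaussian Centroids

In this section and the next we use the units of (4), and we suppose that $\mathcal U$ lies in a ball of radius $R/4$, where $R\ge4$.

Let $J=\lceil\log_4R\rceil$. For $0\le\ell\le J$, choose a maximal set $\Omega_\ell\subseteq\mathcal U$ whose pairwise distances exceed $4^\ell$. Every point of $\mathcal U$ is within $4^\ell$ of $\Omega_\ell$. The set $\Omega_J$ is a single point $\bar u$, and a comparison of volumes gives

$$|\Omega_\ell|\le(R\,4^{-\ell})^m,\qquad 0\le\ell<J.\tag{5}$$

Choose maps $\pi_\ell:\Omega_\ell\to\Omega_{\ell+1}$ with $\|u-\pi_\ell(u)\|\le4^{\ell+1}$. Each $u\in\Omega_0$ then has a chain of ancestors $u^{[0]}=u$, $u^{[\ell+1]}=\pi_\ell(u^{[\ell]})$, ending at $\bar u$.

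We will enclose a set of target steps in a shrinking sequence of polyhedra. Their size is measured by the Gaussian distribution

$$\gamma\triangleq\mathcal N(0,K^{-1}I_n),\qquad K\triangleq144\,m^2R^{m/(m+1)}.$$

For a convex set $C$ with $\gamma(C)>0$, define its centroid $c(C)\triangleq\gamma(C)^{-1}\int_Ch\,d\gamma(h)$. Centroids of log-concave measures are also used in learning theory [7]. We rely on three published facts.

- **(G1)** A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$ [9, Lemma 5.12].
- **(G2)** For convex $C$, the function $y\mapsto\gamma(C+y)$ is log-concave [17].
- **(G3)** Centered, jointly Gaussian variables $X_1,\dots,X_p$ satisfy $\mathbb P(|X_i|\le\theta_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le\theta_i)$ [18].

The next two lemmas are proved in Appendix A. The first says that the centroid moves only when mass is removed. It is a known consequence of transport inequalities [13].

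**Lemma 2** *If $C'\subseteq C$ are convex and $\gamma(C')>0$, then*

$$\|c(C')-c(C)\|^2\le\frac2K\log\frac{\gamma(C)}{\gamma(C')}.$$

The second explains the choice of $K$. It follows the chaining approach to small ball probabilities due to Talagrand [19].

**Lemma 3** *Suppose that vectors $g_u\in\mathbb R^n$ satisfy $\|g_u-g_{\pi_\ell(u)}\|\le5\cdot2^\ell$ for all $\ell<J$ and $u\in\Omega_\ell$. If $\|h^*\|\le1$, then*

$$W\triangleq\{h:\langle g_u,h-h^*\rangle\le35\ \text{ for all }u\in\Omega_0\}$$

*has $\gamma(W)\ge e^{-4K}$.*

## 4 A Multilevel Derivative-Free Algorithm

Each cut requires a nearly worst-case $u$ at the current trial step. Searching all of $\Omega_0$ for every cut would cost order $KR^m$ evaluations per outer iteration. Instead, we store the differences between values of $f$ at $u$ and at $\pi_\ell(u)$. On fine levels these differences are numerous but, by Lemma 1, vary slowly with $x$, so they rarely need to be recomputed. Reference points updated at several scales appear in the matrix-vector data structure of [4]. Here each scale is tied to one net of $\mathcal U$.

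Level $\ell$ receives the error allowance

$$w_\ell\triangleq\tfrac13\left(\tfrac23\right)^\ell\quad(m\ge2),\qquad w_\ell\triangleq1/J\quad(m=1),$$

so that $\sum_{\ell<J}w_\ell\le1$. Cuts use the forward difference

$$g(x,u)\triangleq\sqrt n\sum_{i=1}^n\big(f(x+e_i/\sqrt n,u)-f(x,u)\big)e_i.$$

If $f$ is $(1,1)$-regular on $\mathcal B(x,1)$, each coordinate has error at most $1/(2\sqrt n)$. Hence

$$\|g(x,u)-\nabla_xf(x,u)\|\le\tfrac12.\tag{6}$$

**Algorithm 1: Multilevel Method of Outer Approximations**

1. Set $x\leftarrow x^0$ and $\psi\leftarrow\Psi_{\Omega_0}(x)$.
2. **(Phase 1)** Set $t\leftarrow0$ and $C_0\leftarrow\mathbb R^n$.
3. If $\gamma(C_t)<e^{-4K}$, **return** $x$. Otherwise set $h^t\leftarrow c(C_t)$.
4. For each $\ell<J$ such that $t=0$ or $\|h^t-z^\ell\|>w_\ell2^{-\ell-2}$, *refresh* level $\ell$: set $z^\ell\leftarrow h^t$ and
$$\delta_\ell(u)\leftarrow f(x+z^\ell,u)-f(x+z^\ell,\pi_\ell(u)),\qquad u\in\Omega_\ell.$$
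5. Choose $u^t\in\Omega_0$ to maximize $\hat f_t(u)\triangleq f(x+h^t,\bar u)+\sum_{\ell<J}\delta_\ell(u^{[\ell]})$.
6. If $\hat f_t(u^t)>\psi-2$, set $C_{t+1}\leftarrow\{h\in C_t:\langle g(x,u^t),h-h^t\rangle<0\}$, increase $t$ by one, and go to Line 3.
7. **(Phase 2)** Compute $\psi'\leftarrow\Psi_{\Omega_0}(x+h^t)$. If $\psi'>\psi-1$, **return** $x$.
8. Set $x\leftarrow x+h^t$ and $\psi\leftarrow\psi'$, and go to Line 2.

An *outer iteration* begins at each visit to Line 2. The return in Line 7 is a safeguard against underestimated Lipschitz constants.

For a problem in its original units, $\mathrm{OA}(x^0;\epsilon,L,M)$ denotes the following procedure. Set

$$\tau=\epsilon/1250,\qquad R=4\max\{1,MD/\tau\},$$

apply Algorithm 1 to (4) from the rescaled starting point, and convert the result back.

## 5 Convergence and Complexity Analysis

This section is devoted to the following theorem. We write $\Lambda\triangleq MD/\epsilon$. The symbols $c_m$ and $\kappa_m$ denote positive constants that depend only on $m$.

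**Theorem 1**

*a. Let Assumption 2 hold, and let $0<\epsilon\le\min\{\Delta,MD\}$. For every $n$, the procedure $\mathrm{OA}(x^0;\epsilon,L,M)$ returns $x$ with $|\Theta^L(x)|\le\epsilon$. If $m\ge2$, it uses at most*

$$\kappa_m\frac\Delta\epsilon\Big(\Lambda^m+n\,\Lambda^{m/(m+1)}\Big)\tag{7}$$

*evaluations. If $m=1$, the same bound holds with $\Lambda^m$ replaced by $\Lambda\log^3(2\Lambda)$.*

*b. Let only Assumption 1 hold. Choose $\epsilon_k>0$ and $\omega_k\ge1$ with $\omega_k\to\infty$ and $\omega_k\epsilon_k\to0$, and set $x^k=\mathrm{OA}(x^{k-1};\epsilon_k,\omega_k,\omega_k)$. Suppose that in each call the maximum of $f$ over the finest net is bounded below on $\mathbb R^n$. Then every call terminates, and every accumulation point $x^*$ of $\{x^k\}$ satisfies $0\in\partial\Psi(x^*)$.*

Part b requires no knowledge of Lipschitz constants. Its boundedness hypothesis corresponds to [11, Assumption 2.c], without attainment of the minimum.

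We first bound the cost of an outer iteration and then show that termination certifies approximate stationarity.

**Lemma 4** *For any function $f$, an outer iteration generates at most $9K$ trial steps, each with $\|h^t\|^2\le8$. It uses at most*

$$9K(n+2)+(1+258\,\Gamma)R^m$$

*evaluations, where $\Gamma=21$ if $m\ge2$ and $\Gamma=J^3$ if $m=1$.*

*Proof* By (G1), $\gamma(C_{t+1})\le(1-1/e)\gamma(C_t)$. This also holds if $g(x,u^t)=0$, since $C_{t+1}$ is then empty. A step $h^t$ is generated only if $\gamma(C_t)\ge e^{-4K}$, which forces $t\le8.8K$. Since $K\ge144$, there are at most $9K$ steps.

Let $0=t_0<\dots<t_p$ be indices of generated steps. Lemma 2 telescopes to give

$$\sum_{i=1}^p\|h^{t_i}-h^{t_{i-1}}\|^2\le\frac2K\log\frac1{\gamma(C_{t_p})}\le8.\tag{8}$$

In particular, $\|h^t\|^2\le8$, because $h^0=0$.

Now take the $t_i$ to be the refresh times of level $\ell$. Each summand in (8) exceeds $w_\ell^24^{-\ell-2}$, so this level is refreshed at most $129\cdot4^\ell w_\ell^{-2}$ times. A refresh costs at most $2|\Omega_\ell|$ evaluations. By (5), Line 4 costs in total at most

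$$258\,R^m\sum_{\ell<J}4^{\ell(1-m)}w_\ell^{-2}.$$

The sum equals $J^3$ if $m=1$. If $m\ge2$, it is at most $9\sum_{\ell\ge0}(9/16)^\ell<21$. Lines 5 and 6 cost at most $n+2$ evaluations per trial step, and Line 7 costs at most $R^m$. ∎

**Lemma 5** *If Algorithm 1 returns $x$, and $f$ is $(1,1)$-regular on $\mathcal B(x,3+\sqrt R)$, then $|\Theta^1(x)|<1250$.*

*Proof* Consider the last outer iteration. Since $\mathcal U$ has diameter at most $R/2$, Lemma 1 gives

$$\|\nabla_xf(y,u)-\nabla_xf(y,\pi_\ell(u))\|\le2^{\ell+2},\qquad y\in\mathcal B(x,3),\ u\in\Omega_\ell.\tag{9}$$

After Line 4, the points $x+h^t$ and $x+z^\ell$ lie in $\mathcal B(x,3)$ and are at most $w_\ell2^{-\ell-2}$ apart. Thus $\delta_\ell(u)$ is within $w_\ell$ of the corresponding difference at $x+h^t$. Summing along the ancestors of $u$ yields

$$|\hat f_t(u)-f(x+h^t,u)|\le1,\qquad u\in\Omega_0.\tag{10}$$

If Line 7 were reached, (10) would give $\psi'\le\psi-1$, and the algorithm would continue. It therefore returns in Line 3.

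Suppose that $|\Theta^1(x)|\ge1250$. The function

$$\phi(h)\triangleq\max_{u\in\mathcal U}\{f(x,u)+\langle\nabla_xf(x,u),h\rangle\}-\Psi(x)$$

is convex and vanishes at zero, and $\phi(h)\le-1250-\|h\|^2/2$ for some $h$. Put $h^*=h/\max\{1,\|h\|\}$. Since $1250/s+s/2\ge50$ for all $s>0$, we have $\phi(h^*)\le-50$.

By (6) and (9), the vectors $g_u=g(x,u)$ satisfy the hypothesis of Lemma 3. These vectors are defined whether or not the algorithm computes them. We claim that no cut removes a point of the resulting set $W$.

Suppose a cut is made at step $t$, and write $u=u^t$. Because $\Psi(x)\le\psi+1$,

$$f(x,u)+\langle\nabla_xf(x,u),h^*\rangle\le\psi-49.$$

On the other hand, $\|h^t\|^2\le8$, inequality (10), and the test in Line 6 give

$$f(x,u)+\langle\nabla_xf(x,u),h^t\rangle\ge f(x+h^t,u)-4>\psi-7.$$

Subtracting, and using (6) with $\|h^*-h^t\|\le4$, we obtain $\langle g_u,h^*-h^t\rangle<-40$. Every $h\in W$ thus satisfies $\langle g_u,h-h^t\rangle<-5$, which proves the claim.

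It follows that $\gamma(C_t)\ge\gamma(W)\ge e^{-4K}$ for every $t$. This contradicts the return in Line 3. ∎

*Proof* **(of Theorem 1)** For part a, Lemma 5 and (4) give $|\Theta^L(x)|<1250\tau=\epsilon$ at termination. In rescaled units, $\Psi-1\le\Psi_{\Omega_0}\le\Psi$, and Line 8 decreases $\psi$ by at least one. Hence there are at most $\Delta/\tau+2$ outer iterations. Line 1 costs at most $R^m$ evaluations, and $R=5000\Lambda$. The bound now follows from Lemma 4.

For part b, each outer iteration is finite by Lemma 4. Each call has finitely many outer iterations because $\psi$ is bounded below. Let $x^k\to x^*$ along a subsequence. In the original units, the ball in Lemma 5 for call $k$ is centered at $x^k$ and has radius at most $5\sqrt{\epsilon_k/\omega_k}+2\sqrt D$. For large $k$ in the subsequence, it lies in the fixed ball $\mathcal B(x^*,1+2\sqrt D)$. On that ball, $f$ is $(\omega_k,\omega_k)$-regular for all large $k$. Lemma 5 therefore gives

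$$|\Theta^1(x^k)|\le\omega_k|\Theta^{\omega_k}(x^k)|\le\omega_k\epsilon_k\to0$$

along the subsequence. By Proposition 1, $0\in\partial\Psi(x^*)$. ∎

## 6 Lower Bounds

We now show that (7) is sharp. An algorithm may know $L,M,\Delta,\epsilon$, and $\mathcal U$. It may query any points of $\mathbb R^n\times\mathcal U$ adaptively, and it may return a point it has not queried.

**Theorem 2** *For each $m\ge1$ there are $c_m,\kappa_m>0$ with the following property. Let $\mathcal U$ be a ball of radius $D$, and suppose that*

$$\epsilon\le c_m\min\{\Delta,MD\},\qquad n\ge\kappa_m(\Delta/\epsilon)\log(n\Lambda).\tag{11}$$

*Consider an algorithm that, for every $f$ satisfying Assumption 2, makes at most $Q$ queries and returns $x$ with $|\Theta^L(x)|\le\epsilon$ with probability at least $1/2$.*

*a. Even if the algorithm is randomized and each query returns both $f$ and $\nabla_xf$, we have $Q\ge c_m(\Delta/\epsilon)\Lambda^m$.*

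*b. If the algorithm is deterministic and uses only values of $f$, then $Q\ge c_m(\Delta/\epsilon)\big(\Lambda^m+n\Lambda^{m/(m+1)}\big)$.*

Our construction uses the hidden orthonormal chain and radial compression of [2]. Part a hides successive links in random components, as is done for convex problems in [3]. Part b uses a resisting oracle, in the spirit of the deterministic bounds for finite sums [20] and for a single smooth function without derivatives [15].

### 6.1 A family of components

Let $\sigma$ be the odd function with $\sigma'(s)=\min\{1,(2-|s|)_+\}$, and put $\sigma_b(s)=b\,\sigma(s/b)$. Then $\sigma_b$ is the identity on $[-b,b]$ and equals $\pm3b/2$ for $\pm s\ge2b$. For $1\le i\le T$, define

$$Y_i=\{y\in\mathbb R^T:y_l\ge4\text{ for }l<i,\ y_i\le2\},\qquad G_i(y)=\big(1-\operatorname{dist}(y,Y_i)^2\big)_+^2.$$

The function $G_i$ depends only on $y_1,\dots,y_i$.

Take orthonormal vectors $v_1,\dots,v_T\in\mathbb R^d$. For $1\le j\le N$, take numbers $b_{ij}\in[0,31]$ and vectors $p_{ij}$ with $\|p_{ij}\|\le1$ and $\langle p_{ij},v_i\rangle\ge0$. With $y_i=\langle v_i,x\rangle$, set

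$$E_{ij}(x)=G_i(y)\big[b_{ij}+\sigma_{20}(\langle p_{ij},x\rangle)-\sigma_{20}(y_i)\big],$$

$$H_j(x)=\sum_{i=1}^T\Big(E_{ij}(x)-a\big(\sigma(y_i-3)+\tfrac32\big)\Big),\qquad F_j(x)=\frac{\|x\|^2}{20}+H_j(\rho(x)).$$

Here $a$ is an absolute constant, $r=30a\sqrt T$, and $\rho(x)=\sigma_r(\|x\|)x/\|x\|$, with $\rho(0)=0$. Let $F_j^{[i]}$ denote the function obtained by keeping only the first $i$ summands of $H_j$. The following lemma is proved in Appendix B.

**Lemma 6** *There are absolute constants $a,L_0\ge2$ for which the following hold.*

*a. Each $\nabla F_j$ is $L_0$-Lipschitz, $|H_j|\le L_0T$, and $|F_j-F_{j'}|\le91$.*

*b. If $\langle v_l,\rho(x)\rangle<1$ for all $l\ge i$, then $F_j=F_j^{[i]}=F_j^{[i-1]}+E_{ij}\circ\rho$ near $x$.*

*c. If $\langle v_T,\rho(x)\rangle<1$, then one of two alternatives holds. Either some unit vector $e$ satisfies $\langle\nabla F_j(x),e\rangle\le-1$ for all $j$, or there is an $i$ such that $F_j(x)-b_{ij}-\sigma_{20}(\langle p_{ij},x\rangle)$ is independent of $j$ and*

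$$\langle\nabla F_j(x),v_i\rangle\le-\tfrac45+\langle p_{ij},v_i\rangle\quad\text{for all }j.\tag{12}$$

### 6.2 Placing the components in $\mathcal U$

In the rest of this section,

$$\tau=9L_0\epsilon,\qquad T=\lfloor\Delta/(3L_0\tau)\rfloor,\qquad P=MD/(200\tau).$$

By (11), we may assume that $1\le T\le n/4$ and $P\ge1$. Thus $T\asymp\Delta/\epsilon$ and $P\asymp\Lambda$.

For functions $f_1,\dots,f_N$ and a probability vector $\lambda$, write

$$\xi_0=\max_jf_j-\sum_j\lambda_jf_j,\qquad\xi=\sum_j\lambda_j\nabla f_j.$$

Call a point *bad* if $\xi_0+\|\xi\|^2/2\ge1/8$ there for every $\lambda$.

**Lemma 7** *Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ have $L_0$-Lipschitz gradients. Suppose that, for some $S>0$,*

$$|f_j-f_1|\le100S,\qquad N\le(P/S)^m,\qquad\max_jf_j(0)-\inf\max_jf_j\le3L_0T.$$

*Then there is an $f$ satisfying Assumption 2, each query to which can be answered by two component queries of the same type. Moreover, $|\Theta^L(x)|>\epsilon$ whenever $\tilde x=\sqrt{L/(\tau L_0)}\,(x-x^0)$ is bad.*

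*Proof* A maximal subset of $\mathcal U$ with pairwise distances greater than $DS/P$ has at least $(P/S)^m$ points, by comparison of volumes. Choose $u_1,\dots,u_N$ from it and define

$$\beta_j(u)=\Big(1-\frac{M\|u-u_j\|}{100\tau S}\Big)_+,\qquad f(x,u)=\tau\Big(f_1(\tilde x)+\sum_{j\ge2}\beta_j(u)\big(f_j(\tilde x)-f_1(\tilde x)\big)\Big).$$

The supports of the $\beta_j$ are disjoint, since $DS/P=200\tau S/M$. Hence $f$ is $M$-Lipschitz in $u$. For fixed $u$, it is a convex combination of $\tau f_1(\tilde x)$ and at most one other $\tau f_j(\tilde x)$, so its gradient in $x$ is $L$-Lipschitz.

Since $f(x,u_j)=\tau f_j(\tilde x)$, we have $\Psi(x)=\tau\max_jf_j(\tilde x)$. The initial gap is therefore at most $\Delta$. At a bad point, (3) gives

$$|\Theta^L(x)|=\tau\min_\lambda\Big(\xi_0+\frac{\|\xi\|^2}{2L_0}\Big)\ge\frac{\tau}{8L_0}>\epsilon.\qquad∎$$

We also use the spherical cap bound [1, Lemma 2.2]: for a uniform unit vector $v\in\mathbb R^{d'}$, a fixed unit vector $e$, and $s\ge0$, we have $\mathbb P(\langle v,e\rangle\ge s)\le\exp(-d's^2/2)$. Let $v$ be uniform on the unit sphere of a subspace of dimension at least $n/4$. Since $\|\rho(x)\|\le2r$, every fixed $x$ satisfies

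$$\mathbb P\big(\langle v,\rho(x)\rangle\ge1\big)\le\exp\Big(-\frac n{32r^2}\Big)\le\frac1{n^2P^m}.\tag{13}$$

The last inequality follows from (11) when $\kappa_m$ is large enough.

### 6.3 The cost of searching $\mathcal U$

*Proof* **(of Theorem 2.a)** Take $d=n$, $N=\lfloor P^m\rfloor$, and $f_j=F_j$. Lemma 7 applies with $S=1$. Draw a uniformly random orthonormal frame $v_1,\dots,v_T$ and, independently, i.i.d. uniform indices $j_1,\dots,j_T\in\{1,\dots,N\}$. Set

$$(b_{ij},p_{ij})=(31,0)\ \text{ if }j=j_i,\qquad(b_{ij},p_{ij})=(0,v_i)\ \text{ otherwise}.$$

Thus $E_{ij}=0$ unless $j=j_i$.

Every $x$ with $\langle v_T,\rho(x)\rangle<1$ is bad. In the first alternative of Lemma 6.c, this holds because $\|\xi\|\ge1$. In the second, $F_{j_i}(x)-F_j(x)\ge31-30=1$ for $j\ne j_i$. With $\alpha=1-\lambda_{j_i}$, we get $\xi_0\ge\alpha$ and $\langle\xi,v_i\rangle\le\alpha-4/5$. Hence $\xi_0\ge3/10$ or $\|\xi\|\ge1/2$.

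Consider an algorithm limited to $TN/16$ component queries. Simulate it in stages, starting with stage $1$. In stage $i$, answer a query to component $j\ne j_i$ using $F_j^{[i-1]}$. Answer a query to $j_i$ using $F_{j_i}^{[i]}$, and end the stage. Stop the simulation if stage $T$ ends.

Until $j_i$ is queried in stage $i$, the simulation is independent of $j_i$. The probability that stage $i$ is reached and ends within $N/8$ of its queries is therefore at most $1/8$. Completing all stages within the budget requires at least $T/2$ such short stages. By Markov's inequality, this has probability at most $1/4$.

Next fix a query number, treating the output as a final query. The event that this query occurs in stage $i$, and its location on that event, depend only on the algorithm's seed, the indices, and $v_1,\dots,v_{i-1}$. Given these, each $v_l$ with $l\ge i$ is uniform on the sphere of a subspace of dimension at least $n-T$. There are at most $2TN$ points and $T$ vectors, and $2T^2N\le n^2P^m/8$. By (13), with probability at least $7/8$, every point produced in any stage $i$ satisfies $\langle v_l,\rho(x)\rangle<1$ for all $l\ge i$. In that case, Lemma 6.b shows that all simulated values and gradients are correct.

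With probability at least $5/8$, the true run thus agrees with the simulation and returns a bad point. Some fixed instance has at least this failure probability. Lemma 7 now gives $2Q>TN/16$. ∎

### 6.4 The cost of missing derivatives

Here we use fewer components, placed farther apart in $\mathcal U$. The additional room allows auxiliary variables that force the weights $\lambda$ to be spread over many components.

*Proof* **(of Theorem 2.b)** Let $N=\lfloor P^{m/(m+1)}\rfloor$. If $N>n/2$, then $nP^{m/(m+1)}\le2P^m$, and part a suffices. Otherwise put $d=n-N\ge n/2$, take all $b_{ij}=0$, and define

$$f_j(x,z)=F_j(x)+\tfrac12\|z\|^2+\sqrt N\,\sigma_{2\sqrt N}(z_j),\qquad(x,z)\in\mathbb R^d\times\mathbb R^N.$$

These functions have $L_0$-Lipschitz gradients, and $|f_j-f_1|\le91+6N\le100N$. Their maximum is at least their average, which is at least $-L_0T+\|z\|^2/2-\|z\|\ge-L_0T-1/2$. Since $N\le(P/N)^m$, Lemma 7 applies with $S=N$.

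*The oracle.* Let $q=\lfloor dN/10^4\rfloor$, which is positive by (11). Run the algorithm for $T$ stages of $q$ component queries each, adding dummy queries if it stops early. In stage $i$, answer with $F_j^{[i-1]}$ in place of $F_j$. This uses only vectors chosen in earlier stages.

At the end of stage $i$, let $\Pi_{ij}$ be the orthogonal projector onto the span of the vectors $\rho(x)$ from that stage's queries to component $j$. The ranks of these projectors sum to at most $q$. A uniform unit vector $v$ orthogonal to $v_1,\dots,v_{i-1}$ therefore satisfies

$$\mathbb E\sum_j\|\Pi_{ij}v\|^2\le\frac q{d-T}\le\frac{2q}d.$$

We have $Tq+1\le n^2P^m/8$. By Markov's inequality and (13), we can choose a unit vector $v_i$ orthogonal to its predecessors such that

$$\sum_j\|\Pi_{ij}v_i\|^2\le\frac{4q}d\le\frac{4N}{10^4},\tag{14}$$

and such that $\langle v_i,\rho(x)\rangle<1$ for all queries so far. When $i=T$, we require the last inequality also at the output, if one has been produced. Set $p_{ij}=\Pi_{ij}v_i$.

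Consider a query to component $j$ in stage $i$. It satisfies $\langle v_l,\rho(x)\rangle<1$ for all $l\ge i$. It also satisfies $\langle p_{ij},\rho(x)\rangle=\langle v_i,\rho(x)\rangle$, so $E_{ij}(\rho(x))=0$. By Lemma 6.b, all answers agree with the final instance.

*The output is bad.* Suppose the algorithm has returned $(x,z)$ and that $\xi_0+\|\xi\|^2/2<1/8$ there for some $\lambda$. Write $\xi=(\xi_x,\xi_z)$, so that $\|\xi\|<1/2$. From

$$(\xi_z)_j=z_j+\sqrt N\lambda_j\,\sigma'_{2\sqrt N}(z_j)$$

we get $|z_j|\le\sqrt N+1/2\le2\sqrt N$. Each $z_j$ thus lies where $\sigma_{2\sqrt N}$ is the identity, and $z=\xi_z-\sqrt N\lambda$.

Put $\nu_j=\lambda_j-1/N$ and $s=\sqrt N\|\nu\|$. Bounding the maximum below by the average, and using $\langle\nu,\lambda\rangle=\|\nu\|^2$, we find

$$\tfrac18>\xi_0\ge-91-\sqrt N\langle\nu,z\rangle\ge-91+s^2-\tfrac s2.$$

Hence $s\le10$ and $N\|\lambda\|^2=1+s^2<11^2$.

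The first alternative of Lemma 6.c is excluded by $\|\xi\|<1/2$. In the second, $\langle p_{ij},v_i\rangle=\|p_{ij}\|^2\le1$. Then (12), (14), and the Cauchy–Schwarz inequality give

$$\langle\xi_x,v_i\rangle\le-\frac45+\|\lambda\|\Big(\sum_j\|p_{ij}\|^2\Big)^{1/2}\le-\frac45+\frac{22}{100}<-\frac12,$$

a contradiction. Therefore $2Q>Tq$. Since $Tq\asymp(\Delta/\epsilon)\,n\Lambda^{m/(m+1)}$, combining this with part a completes the proof. ∎

**Corollary 1** *Fix $m\ge1$ and $L,M,D,\Delta>0$, and let $\mathcal U$ be a ball of radius $D$. There is a constant $\kappa$ such that, for all small $\epsilon$ and all $n\ge\kappa\epsilon^{-1}\log(1/\epsilon)$, the optimal deterministic evaluation complexity is (2), up to constant factors. If also $m\ge2$ and $n\le\epsilon^{-m^2/(m+1)}$, then randomization and access to $\nabla_xf$ together save at most a constant factor.*

*Proof* Condition (11) holds in this range, so Theorems 1 and 2 apply. For $m=1$, the term $\epsilon^{-2}\log^3(1/\epsilon)$ is dominated by $n\epsilon^{-3/2}$. Under the additional conditions, the first term of (2) dominates and is matched by Theorem 2.a. ∎

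## 7 Practical Considerations and Limitations

Our bounds count exact evaluations of $f$. They do not charge for constructing nets or for computing Gaussian masses and centroids of polyhedra. These operations need no evaluations, but they are expensive. The constants have not been optimized, and we make no claim about numerical performance.

Theorem 1 holds in every dimension $n$, whereas optimality is proved only under (11). Lower bounds in fixed dimension are known for a single smooth function [14], and we have not extended them to (1). We also leave open whether randomization can reduce the second term of (2).

## A Gaussian Estimates

### A.1 Proof of Lemma 2

Completing the square gives

$$\Phi(\theta)\triangleq\log\Big(\frac1{\gamma(C)}\int_Ce^{\langle\theta,h\rangle}d\gamma(h)\Big)=\frac{\|\theta\|^2}{2K}+\log\frac{\gamma(C-\theta/K)}{\gamma(C)}.$$

By (G2), the last term is concave in $\theta$. At zero it has value zero and gradient $c(C)$. Hence $\Phi(\theta)\le\langle\theta,c(C)\rangle+\|\theta\|^2/(2K)$.

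Restricting the integral to $C'$ and applying Jensen's inequality gives $\Phi(\theta)\ge\langle\theta,c(C')\rangle-\log(\gamma(C)/\gamma(C'))$. Compare the two bounds at $\theta=K(c(C')-c(C))$. ∎

### A.2 Proof of Lemma 3

Put $s_\ell=2^\ell/\sqrt K$ and $\theta_\ell=5\min\{s_\ell^{1/2},s_\ell^{-1/2}\}$. Summing two geometric series gives $\sum_\ell\theta_\ell\le10/(1-2^{-1/2})<35$. Define the symmetric set

$$Z=\{\zeta:|\langle g_u-g_{\pi_\ell(u)},\zeta\rangle|\le\theta_\ell\ \text{ for all }\ell<J,\ u\in\Omega_\ell\}.$$

Under $\gamma$, each linear form on level $\ell$ has standard deviation at most $5s_\ell$. By (5) and the definition of $K$,

$$|\Omega_\ell|\le K(12m)^{-2m-2}s_\ell^{-2m}.$$

Let $\eta(t)=-\log\mathbb P(|X|\le t)$ for a standard normal variable $X$. Then (G3) yields

$$-\log\gamma(Z)\le K(12m)^{-2m-2}\sum_{\ell<J}s_\ell^{-2m}\,\eta\big(\theta_\ell/(5s_\ell)\big).\tag{15}$$

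We use the elementary bounds $\eta(t)\le4e^{-t^2/2}$ for $t\ge1$ and $\eta(t)\le\log(3/t)$ for $t\le1$. A summand with $s=s_\ell\le1$ is at most

$$4s^{-2m}e^{-1/(2s)}\le4\,(2m+1)!\,2^{2m+1}s\le4(6m)^{2m+1}s.$$

A summand with $s>1$ is at most $s^{-2m}\log(3s^{3/2})\le2/s$. The sum in (15) is therefore at most $8(6m)^{2m+1}+4\le(12m)^{2m+2}$. Thus $\gamma(Z)\ge e^{-K}$.

By symmetry, $Z'=\{\zeta\in Z:\langle g_{\bar u},\zeta\rangle\le0\}$ has measure at least $e^{-K}/2$. Summing along ancestors shows that $h^*+Z'\subseteq W$. Finally, let $\varrho(\zeta)=\exp(-K\langle h^*,\zeta\rangle-K\|h^*\|^2/2)$. The Cauchy–Schwarz inequality gives

$$\gamma(Z')^2\le\int_{Z'}\varrho\,d\gamma\int_{\mathbb R^n}\varrho^{-1}d\gamma=\gamma(h^*+Z')\,e^{K\|h^*\|^2}.$$

Hence $\gamma(W)\ge e^{-3K}/4\ge e^{-4K}$. ∎

## B Proof of Lemma 6

*Part a.* Let $q_i(y)$ be $y$ minus its projection onto the convex set $Y_i$. The map $q_i$ is nonexpansive, and $\nabla G_i=-4(1-\|q_i\|^2)_+q_i$. Thus $G_i$ and $\nabla G_i$ are bounded and Lipschitz with absolute constants. The same is then true of $E_{ij}$ and $\nabla E_{ij}$, and both vanish wherever $G_i=0$.

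The sets $\{G_i>0\}$ are disjoint. Indeed, $G_i>0$ implies $y_i<3$, while $G_l>0$ for some $l>i$ implies $y_i>3$. At most two terms of $\sum_iE_{ij}$ therefore contribute at any pair of points. This sum consequently has a Lipschitz gradient with an absolute constant, and its gradient norm is bounded by an absolute constant $a_0$. Disjointness also gives $|\sum_iE_{ij}|\le91$ and $|F_j-F_{j'}|\le31+60=91$.

Set $a=a_0+2$. By orthonormality, the remaining part of $H_j$ has an $a$-Lipschitz gradient of norm at most $a\sqrt T$. Hence $\|\nabla H_j\|\le2a\sqrt T$ and $|H_j|\le3aT+91$.

With $s=\|x\|/r$ and $\hat x=x/\|x\|$, the Jacobian of $\rho$ is

$$\frac{\sigma(s)}sI+\Big(\sigma'(s)-\frac{\sigma(s)}s\Big)\hat x\hat x^\top.$$

It equals $I$ for $s\le1$, has norm at most one, and is Lipschitz with constant $O(1/r)$, independently of $d$. Since $\|\nabla H_j\|\le r$, the chain rule gives an absolute Lipschitz constant for $\nabla F_j$. Choose $L_0$ to exceed this constant and $3a+91$.

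*Part b.* Near $\rho(x)$, we have $y_l<1$ for all $l\ge i$. There $\sigma(y_l-3)+3/2=0$ for $l\ge i$, and $G_l=0$ for $l>i$.

*Part c.* If $\|x\|\ge r$, then $e=-x/\|x\|$ satisfies $\langle\nabla F_j(x),e\rangle\le-r/10+2a\sqrt T\le-1$.

Otherwise $\rho$ is the identity near $x$. Let $i$ be the first index with $y_i<4$, which exists because $y_T<1$. If $y_i\ge2$, then $\sigma'(y_i-3)=1$, and so $\langle\nabla F_j(x),v_i\rangle\le2/5-a+a_0\le-1$.

If $y_i<2$, then $y\in Y_i$. At this point $G_i=1$ and $\nabla G_i=0$, while every other $G_l$ vanishes together with its gradient. This proves the assertion about function values. It also gives

$$\langle\nabla F_j(x),v_i\rangle\le\frac{y_i}{10}-\sigma_{20}'(y_i)+\langle p_{ij},v_i\rangle.$$

The first two terms sum to at most $-4/5$, both for $-20\le y_i<2$ and for $y_i<-20$. This is (12). ∎

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
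2. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)
3. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: Near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021)
4. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In: ACM-SIAM Symposium on Discrete Algorithms (2024)
5. Davar, D., Grapiglia, G.N.: TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165
6. Garmanjani, R., Júdice, D., Vicente, L.N.: Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. SIAM Journal on Optimization **26**, 1987–2011 (2016)
7. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)
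8. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Mathematics Doklady **6**, 286–290 (1965)
9. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms **30**, 307–358 (2007)
10. Melcher, C., Yazdandoost Hamedani, E.: Max-structured nonsmooth nonconvex semi-infinite optimization. arXiv:2612.33808
11. Menickelly, M., Wild, S.M.: Derivative-free robust optimization by outer approximations. Mathematical Programming **179**, 157–193 (2020). Result numbers refer to preprint ANL/MCS-P9004-1017
12. Newman, D.J.: Location of the maximum on unimodal surfaces. Journal of the ACM **12**, 395–398 (1965)
13. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis **173**, 361–400 (2000)
14. Ou, W., Paudice, A., Wang, X.: Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959
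15. Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550
16. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer (1997)
17. Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum **34**, 335–343 (1973)
18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association **62**, 626–633 (1967)
19. Talagrand, M.: New Gaussian estimates for enlarged balls. Geometric and Functional Analysis **3**, 502–526 (1993)
20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
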